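# Interval MDPs with a Fixed Environment and Finite-Horizon Objectives Are EXPTIME-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

An interval Markov decision process (MDP) specifies each transition probability only up to an interval. We study finite-horizon planning when an adversary picks the probabilities once, hides them, and never changes them. The problem takes polynomial time if the adversary may instead choose afresh at every step. It is PSPACE-complete if the candidate environments are listed one by one, even under partial observation. We show that a fixed environment drawn from intervals leads to provable intractability. Our main results are: (1) approximating the value, with the accuracy given in binary, is EXPTIME-complete, already for full observation, step-bounded reachability and a unary horizon; (2) for instances of size $\mathcal N$ with $d$ uncertain transitions, time $\mathcal N^{O(d)}$ is sufficient and time $\mathcal N^{\Omega(d)}$ is necessary, without any complexity assumption; (3) for nonnegative rewards, approximation within a factor $1+1/\mathrm{poly}$ is PSPACE-complete. Results (1) and (3) also hold under partial observation.

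## 1 Introduction

The transition probabilities of a *Markov decision process* (MDP) are usually estimated from data, and come with confidence intervals. A robust policy must perform well for all probabilities in these intervals. This requirement has two readings.

Under *time-varying* uncertainty, an adversary picks new probabilities at every step. If the choices at different state-action pairs are independent, a property called *rectangularity*, backward induction solves the problem [15, 22].

Under *stationary* uncertainty, there is one true environment, which the agent does not know. This is what a confidence interval describes. Nilim and El Ghaoui [22] formulated both readings for finite horizons in 2005. They noted that the stationary one is statistically more natural but appears hard to solve, and used the time-varying one in its place.

*Multi-environment partially observable MDPs* (MEPOMDPs) [4] adopt the stationary reading, with a finite list of environments. Brice, Cano, Chatterjee, Henzinger and Muroya [7] proved that their finite-horizon problem is PSPACE-complete, like that of ordinary POMDPs [23]. This suggests that robustness to a fixed unknown environment has no cost in complexity. However, their algorithm stores one number per environment. It does not apply to intervals, or to the exponentially large families that arise from independent uncertain components [11]. We determine the complexity in those cases.

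**Contributions.** As in [7], policies are randomised and history-dependent, and the horizon is unary.

*Complexity.* Approximating the value under stationary interval uncertainty is EXPTIME-complete (Theorem 1). The lower bound holds for fully observable, rectangular models in which every uncertain probability lies in, say, $[0.499,0.501]$. The stationary problem is therefore not in P, while the time-varying problem on the same input is.

*Dependence on the number of unknowns.* With $d$ uncertain transitions, we solve the fully observable problem in time $\mathcal N^{O(d)}$ (Theorem 4). We prove unconditionally that the exponent must grow linearly in $d$ (Theorem 2).

*Space-efficient algorithm.* For nonnegative rewards, polynomial space suffices for inverse-polynomial *relative* error, even under partial observation and even when the value is exponentially small. This problem is PSPACE-complete (Theorem 3).

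| Environments | Observation | Finite-horizon complexity |
|---|---|---|
| intervals, time-varying | full | in P [15, 22] |
| explicit list, fixed | full or partial | PSPACE-complete [5, 7] |
| intervals, fixed, relative error $1/\mathrm{poly}$ | full or partial | **PSPACE-complete** |
| intervals, fixed, error in binary | full or partial | **EXPTIME-complete** |
| the same, with $d$ uncertain transitions | full | **time $\mathcal N^{\Theta(d)}$** |

**Related works.**

*Robust MDPs.* For rectangular models with discounted objectives, the two readings have the same value [15, 22]. The finite-horizon counterparts of this fact [15, 20] let the transition function depend on the stage, and Example 1 shows that this matters. The earlier hardness results for the robust value that we know of use non-rectangular uncertainty [19, 27]. The closest is by Suilen and Pérez [26], who prove that the exact discounted problem is undecidable in that setting. Their reduction ties a policy to a probabilistic automaton on a whole family of words, which is close in spirit to our indexing of inequalities by words. Our lower bounds need no coupling between states and apply to approximation.

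*Multi-environment and robust POMDPs.* Bovy et al. [5] refine [7] by classifying subclasses, still with listed environments. Fixed and changing uncertainty in POMDPs are compared in [6]. Galesloot et al. [11] optimise finite-state controllers against large succinct families.

*Succinct games.* Matrix games given by circuits are EXPTIME-complete to solve, and can be approximated additively in polynomial space [9, 10, 14]. There, a referee with polynomial memory compares two hidden moves. An explicit MDP offers only logarithmically many bits of memory, all visible to the agent, and rectangularity erases even those whenever an uncertain probability is used. Section 3 overcomes these two obstacles.

*Techniques.* We use the interactive proofs of Goldwasser, Kalai and Rothblum [12], and an effective form of the classical fact that moment spaces have nonempty interior [16]. Unconditional bounds of the form $\mathcal N^{\Omega(d)}$ were obtained for pebble games in [1]. Our polynomial-space algorithm adapts parallel methods for positive linear programs [2, 3, 21] to a game with doubly exponentially many pure policies.

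## 2 Background and problem statement

Throughout, $\mathcal D(X)$ is the set of distributions on $X$, and $[n]=\{1,\dots,n\}$.

### 2.1 Interval POMDPs

**Definition 1 (Interval POMDP).** An *interval POMDP* $\mathcal M=\langle S,A,\mathcal O,\delta^-,\delta^+,\mathsf{obs},r,s_0\rangle$ has finite sets of states, actions and observations, rational bounds $\delta^-,\delta^+:S\times A\times S\to[0,1]$, an observation map $\mathsf{obs}:S\to\mathcal O$, rewards $r:S\to\mathbb Z$, and an initial state $s_0$. An *environment* is a function $\delta:S\times A\to\mathcal D(S)$ with
$$\delta^-(s,a,s')\le\delta(s,a)(s')\le\delta^+(s,a,s')\quad\text{for all }s,a,s'.$$
We assume that one exists. A transition $(s,a,s')$ is *uncertain* if its two bounds differ. If $\mathsf{obs}$ is injective, $\mathcal M$ is an *interval MDP*.

A *trajectory* $(s_0,a_0,\dots,s_k)$ has length $k$ and *payoff* $\sum_{t=0}^k r(s_t)$. Applying $\mathsf{obs}$ to its states gives its *observation sequence*. Let $R=\max_s|r(s)|$.

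**Policies.** A *policy* $\sigma$ maps observation sequences to $\mathcal D(A)$. Its expected payoff with horizon $k\ge1$ in environment $\delta$ is $\mathbb E^k_\delta(\sigma)$. By Kuhn's theorem [18], policies and mixtures of deterministic policies are interchangeable, simultaneously for all environments.

Our lower bounds hold for a restricted class of models. Fix any rational interval $I=[p^-,p^+]$ with $0\le p^-<p^+\le1$.

**Definition 2 (Simple interval MDP).** An interval MDP is *simple* if:

1. every state-action pair has either a known distribution, or two successors with probabilities $\theta$ and $1-\theta$, where $\theta$ ranges over $I$;
2. one *goal* state has reward 1 and leads to an absorbing *sink*, and all other rewards are 0.

The expected payoff is then the probability of reaching the goal within $k$ steps.

### 2.2 Problem statement

The *value* is $v=\sup_\sigma\min_\delta\mathbb E^k_\delta(\sigma)$.

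**Problem 1 (Approximate threshold problem).** Given $\mathcal M$, $k$, and rationals $\lambda$ and $\varepsilon>0$ with the promise $|v-\lambda|\ge\varepsilon$, is $v\ge\lambda$?

**Problem 2 (Relative threshold problem).** Given $\mathcal M$ with nonnegative rewards, $k$, a rational $\lambda>0$ and an integer $K\ge2$ with the promise $|v-\lambda|\ge\lambda/K$, is $v\ge\lambda$?

**Problem encoding.** The integers $k$ and $K$ are unary, and all other numbers are binary. The instance has size $\mathcal N$ and $d$ uncertain transitions.

**Why a fixed environment matters.** The worst distribution at a state can depend on the remaining time, and a fixed environment cannot follow it.

*Example 1.* From $s_0$, a state $c$ is reached after one step or after two, with equal probability. From $c$, the run moves to $x$ with probability $\theta\in[0,1]$ and to $y$ otherwise. From $x$, it moves to the goal or the sink with equal probability. From $y$, it surely reaches the goal, in two steps. For $k=4$, every fixed $\theta$ gives
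$$\tfrac12\left(\tfrac\theta2+1-\theta\right)+\tfrac12\cdot\tfrac\theta2=\tfrac12.$$
A time-varying adversary plays $\theta=1$ at time 1 and $\theta=0$ at time 2, which gives $\frac14$.

## 3 Coin programs, priors, and local systems

### 3.1 Coin programs

We begin with a model in which one unknown probability can be used in many places.

**Definition 3 (Coin program).** A *coin program* $\Pi$ with $n$ coins is a rooted acyclic multigraph with four kinds of nodes:

- at a *choice node*, the agent picks an outgoing edge;
- at a *chance node*, an edge is drawn from a given rational distribution;
- at a *coin node* labelled $j\in[n]$, the heads edge is taken with probability $\theta_j$, and the tails edge otherwise;
- a *leaf* carries a rational *score* in $[0,1]$.

The root is not a leaf, and a policy sees all edges taken so far. We write $\mathsf{sc}_\theta(\sigma)$ for the expected score, and $\mathsf{val}(\Pi)=\sup_\sigma\min_{\theta\in I^n}\mathsf{sc}_\theta(\sigma)$.

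Coin programs are not rectangular, since several nodes share a coin. In an interval MDP, all flips of coin $j$ must happen at one state, which cannot record where the run came from.

The deadline can replace this record. We give each coin node its own date. After a flip, the agent announces which node it came from. A false announcement puts the run ahead of schedule or behind it. In each round, with small probability, the run is sent on a path to the goal that is too long if it is behind, and less likely to succeed if it is ahead.

**Lemma 1 (App. A).** *From a coin program $\Pi$ with $n$ coins and $T$ inner nodes, one can compute in polynomial time a simple interval MDP $\mathcal M$ with $2n$ uncertain transitions and environments $(\delta_\theta)_{\theta\in I^n}$, a horizon $k$, and rationals $\alpha,\beta\in(0,\frac12]$ with $\beta\ge1/(4T^2)$, such that:*

*(a) for every policy $\sigma$ of $\Pi$, some policy $\sigma'$ of $\mathcal M$ satisfies $\mathbb E^k_{\delta_\theta}(\sigma')=\alpha+\beta\,\mathsf{sc}_\theta(\sigma)$ for all $\theta$;*

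*(b) for every policy $\sigma'$ of $\mathcal M$, some policy $\sigma$ of $\Pi$ satisfies $\mathbb E^k_{\delta_\theta}(\sigma')\le\alpha+\beta\,\mathsf{sc}_\theta(\sigma)$ for all $\theta$.*

*In particular, $v=\alpha+\beta\,\mathsf{val}(\Pi)$.*

### 3.2 Priors

A *prior* is a finitely supported distribution on $I^n$. A coin program has finitely many deterministic policies. As $\theta$ varies, the vectors of their expected scores form a compact set. The minimax theorem, applied to its convex hull, gives
$$\mathsf{val}(\Pi)=\min_{\text{priors }\nu}\ \max_{\sigma\text{ deterministic}}\ \mathbb E_{\theta\sim\nu}\,\mathsf{sc}_\theta(\sigma).\tag{1}$$

An environment consists of only $n$ numbers. A prior, however, has exponentially many moments, and they can be set independently of each other. The adversary can use them to store a large table.

**Lemma 2 (App. B).** *Given $m,n\ge 1$ in unary, one can compute in polynomial time rationals $\pi_1,\dots,\pi_m,\kappa,\eta\in(0,1]$ with the following property. For a word $u\in[m]^n$, let*
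$$f_u(\theta)=\prod_{j=1}^n\pi_{u_j}\theta_j^{u_j}.$$
*For every $z:[m]^n\to[0,1]$, there is a prior $\nu$ with $\mathbb E_\nu f_u=\kappa^n+\eta\,z(u)$ for all $u$. It is supported on $\Gamma^n$, where $\Gamma$ consists of $m+1$ equally spaced points of $I$.*

### 3.3 Local systems

We now describe the constraints that a coin program can impose on that table.

**Definition 4 (Local system).** A *local system* over $[m]^n$, with $m$ and $n$ in unary, is a nonempty list of *rules*. A rule consists of a set $J\subseteq[n]$, partial words $w_1,w_2,w_3\in[m]^J$, and rationals $a_1,a_2,a_3,b\in[-1,1]$. It stands for the inequalities
$$\sum_{i=1}^3a_i\,z(w_iy)-b\le0\qquad\text{for all }y\in[m]^{[n]\setminus J},\tag{2}$$
where $w_iy$ is the word that agrees with $w_i$ on $J$ and with $y$ elsewhere. The system is *satisfiable* if some $z:[m]^n\to[0,1]$ satisfies all its inequalities. It is *$\gamma$-violated* if, for every $z:[m]^n\to\mathbb R$, some left-hand side in (2) is at least $\gamma$.

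The agent will challenge an inequality by choosing a rule and spelling out $y$. The program cannot store $y$. Instead, it requires a run of heads for each letter, so that the probability of getting through is the monomial indexed by $y$. Any tail ends the run, so the agent has no use for the outcomes it observes.

**Lemma 3 (App. C).** *From a local system over $[m]^n$, one can compute in polynomial time a coin program $\Pi$ with $n$ coins and a rational $\eta\in(0,1]$ such that:*

- *if the system is satisfiable, then $\mathsf{val}(\Pi)\le\frac12$;*
- *if it is $\gamma$-violated, then $\mathsf{val}(\Pi)\ge\frac12+\frac{\eta\gamma}{14}$.*

## 4 Complexity

We start with the upper bound, which is standard. Let $Q_0$ be the product of the denominators of all interval endpoints. For a multiple $Q$ of $Q_0$, let $\mathcal E_Q$ be the set of environments whose probabilities are multiples of $1/Q$. Let $v_Q$ be the value when the adversary is restricted to $\mathcal E_Q$.

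**Lemma 4 (App. D).** *For every environment $\delta$, some $\delta'\in\mathcal E_Q$ satisfies*
$$|\mathbb E^k_\delta(\sigma)-\mathbb E^k_{\delta'}(\sigma)|\le2Rk(k+1)|S|/Q\quad\text{for all }\sigma.$$
*Moreover, Problem 1 is in EXPTIME.*

For the lower bound, we encode computations in local systems. The usual encoding of a circuit by linear inequalities is not enough. Errors can double at each gate, which would make $\gamma$ doubly exponentially small. We use instead the Bellman inequalities of a space-bounded verifier, along which errors only add up. The verifier comes from the following result.

**Fact (Goldwasser, Kalai and Rothblum [12]).** *Every language in P has a public-coin interactive proof whose verifier runs in logarithmic space and polynomial time. The maximal acceptance probability is at least $2/3$ on words of the language and at most $1/3$ on other words.*

**Lemma 5 (App. E).** *There is a constant $c$ with the following property. Let $Z$ be a deterministic Turing machine, $x$ an input, and $s,\ell\ge1$ integers. Let $L$ be the length of $(Z,x,1^s)$. In time polynomial in $L$ and $2^\ell$, one can compute a rational $\gamma\in(0,1)$ and a local system over $[m]^n$, with*
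$$n\le2+c\,(s+\log L)/\ell,$$
*that is $\gamma$-violated if $Z$ accepts $x$ within $2^s$ steps, and satisfiable otherwise.*

The two main results follow from two choices of $\ell$.

**Theorem 1.** *The approximate threshold problem is EXPTIME-complete for interval POMDPs. It is already EXPTIME-hard for simple interval MDPs.*

*Proof.* Membership is Lemma 4. For hardness, apply Lemmas 5, 3 and 1 in turn, and set
$$\varepsilon=\beta\eta\gamma/28,\qquad\lambda=\alpha+\beta/2+\varepsilon.$$
Then $v\ge\lambda+\varepsilon$ if $Z$ accepts $x$ within $2^s$ steps, and $v\le\lambda-\varepsilon$ otherwise. For a language in EXPTIME, take $s$ polynomial in $|x|$ and $\ell=1$. The reduction then runs in polynomial time. ∎

**Theorem 2.** *There is a constant $c_0>0$ such that, for every sufficiently large $d$, no deterministic algorithm solves Problem 1 in time $O(\mathcal N^{c_0d})$ on simple interval MDPs with at most $d$ uncertain transitions.*

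*Proof.* Let $e\ge1$ be an integer. By the time hierarchy theorem, some machine $Z$ decides in time $O(|x|^{e+1})$ a language that cannot be decided in time $O(|x|^e)$. Use the reduction of Theorem 1 with $\ell=\lceil\log_2|x|\rceil$ and $s=(e+2)\ell$.

For all long enough $x$, the machine halts within $2^s$ steps and $L\le|x|^2$. The instance then has at most $4+2c(e+4)\le c_1e$ uncertain transitions, and is computed in time $O(|x|^{c_2})$. The constants $c_1,c_2$ do not depend on $e$.

If $e\ge c_2$, an algorithm with running time $O(\mathcal N^{e/c_2})$ on these instances would decide the language in time $O(|x|^e)$, a contradiction. Taking $e=\lfloor d/c_1\rfloor$ proves the claim with $c_0=1/(2c_1c_2)$. ∎

*Remark 1 (Finitely many environments).* The proof of Lemma 3 works unchanged if $\theta$ is restricted to $\Gamma^n$. The linear program of Appendix D is exact for finite families. Hence, if each uncertain distribution ranges independently over a listed finite set, the *exact* threshold problem is EXPTIME-complete. The PSPACE bound of [7] thus depends on listing whole environments, unless PSPACE = EXPTIME.

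*Remark 2 (Large rewards).* Multiplying the reward of the goal by $\lceil1/\varepsilon\rceil$ shows that hardness holds with $\varepsilon=1$ when rewards are binary.

The same classification holds for optimal learning. The *minimax regret* is
$$\inf_\sigma\max_\delta\Big(\max_{\sigma'}\mathbb E^k_\delta(\sigma')-\mathbb E^k_\delta(\sigma)\Big).$$

**Corollary 1 (App. G).** *Problem 1 with the minimax regret in place of $v$ is EXPTIME-complete, and is already hard for simple interval MDPs.*

## 5 Algorithms

The hard instances of Theorem 1 need high relative accuracy and many uncertain transitions. We give one algorithm for moderate accuracy and one for few uncertain transitions.

### 5.1 A space-efficient algorithm for relative approximation

Assume that rewards are nonnegative. Let $\lambda>0$, and let $1/\varepsilon\ge200$ be an integer given in unary. By Lemma 4, some $Q$ with polynomially many bits satisfies $v\le v_Q\le v+\varepsilon\lambda$. Write $\mathcal E_Q=\{\delta_1,\dots,\delta_E\}$.

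For an observation sequence $\omega$ of length $k$, let
$$B_{\omega,i}=\sum_\tau\mathsf{payoff}(\tau)\prod_{t<k}\delta_i(s_t,a_t)(s_{t+1}),\tag{3}$$
where $\tau=(s_0,a_0,\dots,s_k)$ ranges over the trajectories with observation sequence $\omega$.

Given weights $\mu\in\mathbb R^E_{\ge0}$ on the environments, the payoff of a best response is computed by a tree of maxima and sums. We smooth that tree. Let $p=2k|A|/\varepsilon$. For $\omega$ of length $k$, put
$$G_\omega(\mu)=\sum_i\mu_i\big(B_{\omega,i}+\varepsilon\lambda|\mathcal O|^{-k}\big),$$
and for shorter $\omega$, put
$$G_{\omega a}=\sum_{o\in\mathcal O}G_{\omega ao},\qquad G_\omega=\Big(\sum_{a\in A}G_{\omega a}^p\Big)^{1/p}.$$
Let $G=G_{\mathsf{obs}(s_0)}$, $g_i=G\cdot\partial G/\partial\mu_i$, and $\|\mu\|=\sum_i\mu_i$. Finally, set
$$\zeta=\frac{\varepsilon^2}{16kp},\qquad U=2\big((k+1)R+\lambda\big),\qquad T=\left\lceil\max\Big\{\frac2{\zeta\varepsilon},\ \log_{1+\zeta}\frac{2U^2E}{\varepsilon^2\lambda^2}\Big\}\right\rceil.$$

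> **Algorithm 1: Relative approximation**
>
> 1. Set $\mu_i\gets1/(U^2E)$ for all $i$.
> 2. Repeat $T$ times, for all $i$ simultaneously:
>    - compute $\tilde g_i$, an estimate of $g_i(\mu)$ with relative error at most $\varepsilon/4$;
>    - if $\tilde g_i\le1-3\varepsilon/2$, *raise* the weight: $\mu_i\gets\mu_i(1+\zeta)^{1/\varepsilon}$;
>    - if $\tilde g_i\ge1+3\varepsilon/2$, *lower* the weight: $\mu_i\gets\mu_i/(1+\zeta)$.
> 3. Return an estimate of $G(\mu)/\|\mu\|$ with relative error at most $\varepsilon$.

The vector $\mu$ is never stored. The number of rounds is polynomial, so each coordinate can be recomputed when it is needed.

**Lemma 6 (App. F).** *Algorithm 1 can be run in polynomial space. Its output $\tilde v$ satisfies*
$$(1-\varepsilon)v\le\tilde v\le(1+13\varepsilon)(v+2\varepsilon\lambda).$$
*Moreover, either $v=0$ or $v\ge(|A||S|Q_0)^{-k}$.*

With $\lambda=(|A||S|Q_0)^{-k}$, the algorithm thus detects whether $v=0$, and otherwise returns $v$ within a factor $1+O(\varepsilon)$.

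**Lemma 7 (App. G).** *Problem 2 is PSPACE-hard for simple interval MDPs.*

**Theorem 3.** *The relative threshold problem is PSPACE-complete, both for interval MDPs and for interval POMDPs.*

*Proof.* Run Algorithm 1 with $\varepsilon=1/(100K)$. Under the promise, Lemma 6 gives $\tilde v>\lambda$ if and only if $v\ge\lambda$. Hardness is Lemma 7. ∎

### 5.2 A time-efficient algorithm for few uncertain transitions

Consider an interval MDP, and identify an environment with the vector $\theta\in\mathbb R^d$ of its uncertain probabilities. These vectors form a rational polytope $\Theta$.

As in Bayes-adaptive MDPs [8], it is enough to count how often each uncertain transition has been taken. Introduce variables $x(t,s,\bar c,a)\ge0$ for $0\le t\le k$ and $\bar c\in\{0,\dots,k\}^d$. Let $X$ be the polytope defined by
$$\sum_ax(0,s,\bar c,a)=\mathbf 1[s=s_0,\ \bar c=0]$$
and, for $t<k$,
$$\sum_{a'}x(t+1,s',\bar c,a')=\sum_{\substack{s,a:\\(s,a,s')\text{ not uncertain}}}\delta^-(s,a,s')\,x(t,s,\bar c,a)\ +\sum_{\substack{s,a,j:\ (s,a,s')\text{ is the}\\ j\text{th uncertain transition}}}x(t,s,\bar c-\bar e_j,a).$$
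Here $\bar e_j$ is the $j$th unit vector, and variables with a negative count are 0. Put
$$P_x(\theta)=\sum_{t,s,\bar c,a}r(s)\,x(t,s,\bar c,a)\prod_j\theta_j^{c_j}.$$
The algorithm maximises the concave function $\varphi(x)=\min_{\theta\in\Theta}P_x(\theta)$ over $X$ by the ellipsoid method.

**Theorem 4 (App. H).** *For interval MDPs with $d\ge1$ uncertain transitions, $v=\max_X\varphi$, and Problem 1 can be solved in time $\mathcal N^{O(d)}$.*

By Theorem 2, the exponent is optimal up to a constant factor.

## 6 Conclusion

Finite-horizon planning against one fixed environment from a product of intervals is EXPTIME-complete. For fully observable models it takes time $\mathcal N^{\Theta(d)}$. Rectangularity does not help, because the deadline lets many parts of a model share one unknown probability. Polynomial space suffices again at inverse-polynomial relative error.

**Limitations.** For continuous intervals, the exact threshold problem inherits our lower bounds, but our upper bounds cover only approximation. The results concern unrestricted policies, whereas [22] works with Markov policies. The algorithms are meant to establish complexity bounds and have not been implemented.

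**Future work.** We leave open whether the exact threshold problem is in EXPTIME. Lemma 1 loses a polynomial factor in accuracy, so we also leave open the complexity of step-bounded reachability at constant additive error.

## A Proof of Lemma 1

**Dates.** Give the inner nodes the *dates* $0,\dots,T-1$ in a topological order that starts at the root. Give every leaf the date $T$. Subdivide edges by chance nodes with a single successor, so that every edge increases the date by exactly one. This changes neither policies nor scores. Distinct coin nodes have distinct dates. Put
$$\rho=\frac1{2T},\qquad\xi=\frac\rho T,\qquad w(t)=1-\frac tT,\qquad k=3T+1.$$

**The interval MDP.** Every node is a state, and the root is initial. The other states and the moves are as follows.

- There is a path $g_{3T}\to\dots\to g_1\to g_0\to\text{sink}$. The goal is $g_0$.
- A leaf with score $y$ moves to $g_0$ with probability $\xi y$, and to the sink otherwise.
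- An inner node $q$ of date $\tau$ moves to $g_{3(T-\tau)}$ with probability $\rho w(\tau)$, and to the sink with probability $\rho(1-w(\tau))$. With probability $1-\rho$, it moves to $c_j$ if it is a coin node labelled $j$, and otherwise to a state $\hat q$ of its own.
- At $\hat q$, an outgoing edge $e$ of $q$ is chosen or drawn as in $\Pi$. The run moves to a state named $e$, and then to the target of $e$.
- The state $c_j$ moves to $c_j^{\rm heads}$ with probability $\theta_j\in I$, and to $c_j^{\rm tails}$ otherwise.
- At $c_j^b$, the agent names any coin node labelled $j$. The run moves to the target of the $b$-edge of that node.

A move that involves no choice uses one action. All unused actions lead to the sink. The model is simple, and its uncertain transitions are the $2n$ transitions from the states $c_j$ to the states $c_j^b$.

Nodes are visited only at times of the form $3t$, and we call time $3t$ *round $t$*. Suppose the run enters the path to the goal from a node of date $\tau$ in round $t$. It arrives at time $k+3(t-\tau)$, so the reward counts if and only if $t\le\tau$.

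**Honest policies.** A *deviation* is either an unused action, or naming a coin node other than the one just visited. A policy without deviations is *honest*. Honest deterministic policies correspond to deterministic policies of $\Pi$. Under such a policy, the node in round $t$ has date $t$.

Define $W_T=0$ and $W_t=\rho w(t)+(1-\rho)W_{t+1}$. Exits at inner nodes occur with probability $\rho$ per round, independently of the simulated path. The honest policy corresponding to $\sigma$ therefore has expected payoff
$$W_0+(1-\rho)^T\xi\,\mathsf{sc}_\theta(\sigma).$$
Set $\alpha=W_0$ and $\beta=(1-\rho)^T\xi$. Then $\rho\le\alpha\le T\rho=\frac12$. Since $(1-\rho)^T\ge\frac12$, we have $1/(4T^2)\le\beta\le\frac12$. Taking mixtures proves (a).

In the same way, honest play from a node of date $t$ in round $t$ yields at least $W_t$.

**Claim.** *Let $t\le T$. From any node in round $t$, every policy in every environment yields at most $W_t+\xi$. If the date of the node is not $t$, it yields at most $W_t$.*

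We use downward induction on $t$. In round $T$, a leaf has date $T$ and yields at most $\xi$. An inner node yields 0, since its own exit and all later exits are too late.

Now let $t<T$, so that $w(t)\ge1/T$. There are three cases.

- A leaf yields at most $\xi\le\rho w(t)\le W_t$.
- An inner node of date $t$ yields at most $\rho w(t)+(1-\rho)(W_{t+1}+\xi)\le W_t+\xi$.
- At an inner node of date $\tau\ne t$, the exit contributes 0 if $\tau<t$, and $\rho w(\tau)$ if $\tau>t$. Both are at most $\rho w(t)-\xi$. The total is at most $\rho w(t)-\xi+(1-\rho)(W_{t+1}+\xi)\le W_t$.

This proves the claim.

**Removing deviations.** Let $\sigma'$ be deterministic. Let $\sigma''$ follow $\sigma'$ until $\sigma'$ would first deviate, and play honestly in some fixed way from then on.

Condition on a history that ends just before this deviation. If the deviation leads to the sink, $\sigma'$ earns nothing more. Otherwise it leads, in some round $t\le T$, to a node whose date is not $t$, because coin nodes have distinct dates. Then $\sigma'$ earns at most $W_t$ by the claim, while $\sigma''$ earns at least $W_t$.

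So the honest policy $\sigma''$ is at least as good as $\sigma'$ in every environment. Applying this to each component of a mixture proves (b). ∎

## B Proof of Lemma 2

For a function $h$ on $\Gamma$, let $\langle h\rangle$ be its average. Put $\kappa=\langle x^m\rangle>0$ and $\pi_a=\kappa/\langle x^a\rangle\in(0,1]$. Then $\langle\pi_ax^a\rangle=\kappa$ for all $a\in[m]$.

The functions $1,\pi_1x,\dots,\pi_mx^m$ form a basis of $\mathbb R^\Gamma$, by the Vandermonde determinant. Solving linear systems, we compute in polynomial time $h_1,\dots,h_m:\Gamma\to\mathbb Q$ with
$$\langle h_a\rangle=0,\qquad\langle h_a\cdot\pi_bx^b\rangle=\mathbf 1[a=b]\qquad(a,b\in[m]).$$
Let $H$ be the least positive integer that bounds all $|h_a|$. Put $\eta=(mH)^{-n}$, which has polynomially many bits. For $\theta\in\Gamma^n$, define
$$\nu(\theta)=|\Gamma|^{-n}\Big(1+\eta\sum_{u'\in[m]^n}z(u')\prod_jh_{u'_j}(\theta_j)\Big).$$

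The sum has absolute value at most $(mH)^n$, so $\nu\ge0$. Each product averages to zero, so $\nu$ has total mass 1. Finally,
$$\mathbb E_\nu f_u=\prod_j\langle\pi_{u_j}x^{u_j}\rangle+\eta\sum_{u'}z(u')\prod_j\langle h_{u'_j}\cdot\pi_{u_j}x^{u_j}\rangle=\kappa^n+\eta\,z(u).\qquad∎$$

## C Proof of Lemma 3

Take $\pi_a,\kappa,\eta$ from Lemma 2. To *check letter $a$ on coin $j$*, the program passes a chance node that succeeds with probability $\pi_a$, and then requires $a$ consecutive heads from coin $j$. The check succeeds with probability $\pi_a\theta_j^a$.

The program runs as follows.

1. The agent chooses a rule. For that rule, let $C=-\kappa^n(a_1+a_2+a_3)-\eta b$, so that $|C|\le4$.
2. For each $j\notin J$ in increasing order, the agent chooses $y_j\in[m]$, and the program checks $y_j$ on coin $j$.
3. The program draws $i\in\{1,2,3\}$ uniformly. For each $j\in J$, it checks the $j$th letter of $w_i$ on coin $j$.

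As soon as a check fails, the run ends with score $\frac12+\frac C{14}$. If all checks succeed, the score is $\frac12+\frac{C+3a_i}{14}$. All scores lie in $[0,1]$.

A node records only the rule, the index $i$ once it is drawn, the position $j$, the current letter and a flip counter. There are thus $O(nm^2)$ nodes per rule.

A choice node is reached only if all earlier checks succeeded, and $i$ is drawn after the last choice. A deterministic policy therefore amounts to a rule and a word $y$. Its expected score is
$$\frac12+\frac1{14}\Big(\sum_{i=1}^3a_i\big(f_{w_iy}(\theta)-\kappa^n\big)-\eta b\Big).$$
For any prior $\nu$, define $z_\nu(u)=(\mathbb E_\nu f_u-\kappa^n)/\eta\in\mathbb R$. Averaged over $\nu$, the expected score becomes
$$\frac12+\frac\eta{14}\Big(\sum_{i=1}^3a_i\,z_\nu(w_iy)-b\Big).$$

If $z:[m]^n\to[0,1]$ satisfies the system, Lemma 2 gives a prior with $z_\nu=z$. Against it, every deterministic policy scores at most $\frac12$. If the system is $\gamma$-violated, then against every prior some deterministic policy scores at least $\frac12+\frac{\eta\gamma}{14}$. Both conclusions now follow from (1). ∎

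## D Proof of Lemma 4

Round each probability of $\delta$ to an adjacent multiple of $1/Q$, choosing the directions so that each distribution still sums to 1. The interval endpoints are multiples of $1/Q$, so the result $\delta'$ is an environment.

The two one-step distributions differ by at most $|S|/Q$ in total variation. Under any policy, the two runs can thus be coupled so that they differ with probability at most $k|S|/Q$. Payoffs have absolute value at most $(k+1)R$, which gives the stated bound.

Choose $Q$ with polynomially many bits so that $|v_Q-v|<\varepsilon$. Then $|\mathcal E_Q|\le(Q+1)^d$ is at most exponential.

We compute $v_Q$ with the sequence form [17]. For $\omega$ of length less than $k$, let $x(\omega a)$ be the product of the probabilities that the policy gives to the actions in $\omega a$. The vectors that arise from policies are exactly the nonnegative solutions of
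$$\sum_ax(\mathsf{obs}(s_0)\,a)=1,\qquad\sum_{a'}x(\omega aoa')=x(\omega a).$$
With $B$ as in (3), the expected payoff in $\delta_i$ is $\sum B_{\omega ao,i}\,x(\omega a)$, summed over the sequences $\omega ao$ of length $k$. Maximising the minimum of these linear forms is a linear program of exponential size. We solve it and compare $v_Q$ with $\lambda$. ∎

## E Proof of Lemma 5

**The verifier.** The language of words $(Z,x,1^s)\#0^{2^s}$ such that $Z$ accepts $x$ within $2^s$ steps is in P. Take its verifier from the Fact in Section 4, and simulate the padding by keeping the position of the input head in a counter. This gives one fixed machine $V$ with the following properties.

- It has read-only input $(Z,x,1^s)$ and a binary work tape, of which it uses at most $c(s+\log L)$ cells.
- Every non-halting configuration has two successors, possibly equal. The control state determines whether the prover or a fair coin selects between them.
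- Every branch from the initial configuration halts. A step counter ensures this.
- The maximal probability of reaching an accepting configuration is at least $2/3$ if $Z$ accepts $x$ within $2^s$ steps, and at most $1/3$ otherwise.

The last property uses that coins are public, so that the prover knows the current configuration. We consider all configurations within the space bound. A move that would leave the bound leads to rejection.

**Encoding.** The *header* of a configuration consists of its control state and its two head positions. Cut the work tape into $n-1$ blocks of at most $\ell$ cells, with $n\le2+c(s+\log L)/\ell$. Let $m$ be the larger of $2^\ell$ and the number of headers. Fix surjections from $[m]$ onto the headers and onto the possible contents of each block. Every word in $[m]^n$ then encodes a configuration, with the header in position 1.

A step reads and changes only the header and the scanned block. Consider any first letter, the position $j$ of the block that it scans, and any letter at position $j$. Together they form a partial word $w$ on $J=\{1,j\}$. If $w$ is non-halting, compute $w',w''\in[m]^J$ such that, for all $y$, the words $w'y$ and $w''y$ encode the two successors of $wy$. Add rules as follows.

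| Control state of $w$ | Inequalities |
|---|---|
| prover | $z(w'y)\le z(wy)$ and $z(w''y)\le z(wy)$ |
| fair coin | $\frac12z(w'y)+\frac12z(w''y)\le z(wy)$ |
| accepting | $1\le z(wy)$ |
| rejecting | $0\le z(wy)$ |

Add also the rule $z(u_0)\le\frac13$, with $J=[n]$, where $u_0$ encodes the initial configuration. There are $O(m^2)$ rules. Put $\gamma=1/(3m^n+3)$.

**Correctness.** Suppose $Z$ does not accept $x$ within $2^s$ steps. Let $z(u)$ be the maximal probability of reaching acceptance from the configuration encoded by $u$. This function has values in $[0,1]$ and satisfies every rule.

Suppose instead that $Z$ accepts $x$ within $2^s$ steps, and that some real-valued $z$ makes all left-hand sides in (2) smaller than $\gamma$. No branch from the initial configuration repeats a configuration, since otherwise some branch would be infinite. Every branch thus has at most $m^n$ configurations.

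By induction on $h$, if all branches from $u$ have at most $h$ configurations, then $z(u)$ exceeds the maximal acceptance probability from $u$ minus $h\gamma$. Hence
$$\tfrac23-m^n\gamma<z(u_0)<\tfrac13+\gamma,$$
which contradicts the choice of $\gamma$. ∎

## F Proof of Lemma 6

**The smoothed value.** Define $F$ like $G$, but with maxima in place of $p$-norms. A deterministic policy is compatible with exactly $|\mathcal O|^k$ observation sequences of length $k$ that start with $\mathsf{obs}(s_0)$. Therefore
$$F(\mu)=\max_\sigma\sum_i\mu_i\big(\mathbb E^k_{\delta_i}(\sigma)+\varepsilon\lambda\big).$$
By the minimax theorem, $\min_{\|\mu\|=1}F(\mu)=v_Q+\varepsilon\lambda$. Also $F\le G\le|A|^{k/p}F\le(1+\varepsilon)F$. So $w=\min_{\|\mu\|=1}G(\mu)$ satisfies
$$v+\varepsilon\lambda\le w\le(1+\varepsilon)(v+2\varepsilon\lambda),\tag{4}$$
and $w\|\mu\|\le G(\mu)\le U\|\mu\|$.

All functions $G_\omega$ and $G_{\omega a}$ are convex, nondecreasing and positively homogeneous. They are positive and smooth when $\mu>0$.

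**The potential.** Let $\Phi(\mu)=G(\mu)^2/2-\|\mu\|$ and $M=1/w^2$. The function $\Phi$ is convex, with partial derivatives $g_i-1$. Its minimum is $-M/2$, attained at some $\mu^*$ with $\|\mu^*\|=M$. The initial vector has $\Phi<0$, and $\Phi(\mu)\le0$ implies $\|\mu\|\le2M$.

**Stability of the gradient.** The chain rule gives
$$\partial_iG_\omega=\sum_a\Big(\frac{G_{\omega a}}{G_\omega}\Big)^{p-1}\sum_o\partial_iG_{\omega ao}.\tag{5}$$
At length $k$, the derivatives are positive constants.

Suppose every coordinate of $\mu$ changes by a factor in $[e^{-y},e^y]$. Then so does every $G_\omega$ and $G_{\omega a}$. By (5), $\ln g_i$ changes by at most $(1+2k(p-1))y\le2kpy$.

Along the segment between consecutive iterates $\mu^t$ and $\mu^{t+1}$, we can take $y=\zeta/\varepsilon$. Then $2kpy=\varepsilon/8$. On that segment, $g_i$ thus stays within a factor $1\pm\varepsilon/4$ of $g_i^t=g_i(\mu^t)$.

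**Descent.** The accuracy of $\tilde g_i$ ensures the following.

- Weight $i$ is raised only if $g_i^t\le1-\varepsilon$, and is always raised if $g_i^t\le1-2\varepsilon$.
- Weight $i$ is lowered only if $g_i^t\ge1+\varepsilon$, and is always lowered if $g_i^t\ge1+2\varepsilon$.

Along the segment, a raised coordinate has $g_i-1<0$. A lowered coordinate has
$$g_i-1\ge g_i^t(1-\varepsilon/4)-1\ge(g_i^t-1)/2,$$
and its weight decreases by at least $\zeta\mu_i^t/2$. The mean value theorem gives
$$\Phi(\mu^t)-\Phi(\mu^{t+1})\ge\frac\zeta4\sum_{i\text{ lowered}}\mu_i^t(g_i^t-1)\ge0.\tag{6}$$
In particular, $\|\mu^t\|\le2M$ for all $t$.

**Convergence.** By convexity,
$$\Phi(\mu^t)+M/2\le\sum_i\mu_i^t(g_i^t-1)+\sum_i\mu_i^*(1-g_i^t).$$
We average this over $t=0,\dots,T-1$.

Consider the first sum. The potential decreases by at most $M/2$ in total. By (6), lowered coordinates contribute at most $2M/(\zeta T)\le\varepsilon M$ on average. The other coordinates have $g_i^t-1\le2\varepsilon$, and contribute at most $4\varepsilon M$.

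For the second sum, suppose coordinate $i$ is raised in $T_i$ rounds. Since $M\le(\varepsilon\lambda)^{-2}$ by (4),
$$(1+\zeta)^{T_i/\varepsilon-T}\le\mu_i^T/\mu_i^0\le2MU^2E\le(1+\zeta)^T.$$
So $T_i\le2\varepsilon T$. We have $1-g_i^t\le1$ in those rounds, and $1-g_i^t\le2\varepsilon$ in the others. The second sum thus averages to at most $4\varepsilon M$.

As $\Phi(\mu^t)$ is nonincreasing, we get $\Phi(\mu^T)\le-(1-18\varepsilon)M/2$. Minimising $\Phi$ along a ray shows that $\Phi(\mu)\ge-\|\mu\|^2/(2G(\mu)^2)$. Hence
$$w\le G(\mu^T)/\|\mu^T\|\le(1-18\varepsilon)^{-1/2}w\le(1+10\varepsilon)w.$$
Together with (4) and the error of the last step, this gives the bounds on $\tilde v$.

**Space.** The numbers $T$, $p$ and $\log E$ are polynomially bounded. We can index coordinates by the environments themselves, and enumerate these in polynomial space. We have $\mu_i^t=\mu_i^0(1+\zeta)^{e(t,i)}$ for an integer $e(t,i)$ with $|e(t,i)|\le T/\varepsilon$.

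The definition of $G$ and equation (5) express $g_i$ by a formula of depth $O(k)$ in the weights and in the positive constants $B_{\omega,i}+\varepsilon\lambda|\mathcal O|^{-k}$. These constants can be computed exactly in polynomial space. The operations are products, quotients, powers and roots of order at most $p$, and sums of at most exponentially many positive terms. All intermediate values lie between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$.

Each operation amplifies the error in the logarithms of its arguments by a factor of at most $p$. A depth-first evaluation with a fixed polynomial number of binary digits therefore computes $\tilde g_i$, and likewise the output. The evaluation is deterministic, so repeated evaluations agree.

Thus $e(t+1,i)$ is computable in polynomial space, with recursive calls to $e(t,\cdot)$. The recursion has depth $T$, so the total space is polynomial.

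**Small values.** The admissible distributions at a pair $(s,a)$ form a polytope of dimension less than $|S|$. At a vertex, all coordinates but at most one are interval endpoints, so all are multiples of $1/Q_0$. By Carathéodory's theorem, every environment $\delta$ satisfies $\delta\ge\delta'/|S|$ entrywise, for some environment $\delta'$ made of vertices.

If $v>0$, some trajectory with payoff at least 1 is possible in $\delta'$. In $\delta$, the uniformly random policy follows that trajectory with probability at least $(|A||S|Q_0)^{-k}$. This holds for every $\delta$, which proves the last claim. ∎

## G Proofs of Lemma 7 and Corollary 1

Both proofs use a test of whether the agent knows the bias of a coin. Let $\bar p$ be the midpoint of $I$, and let $\Delta=(p^+-p^-)/8$. Given $0<\chi\le\frac14$, Hoeffding's inequality provides $f=O(\log(1/\chi))$ such that the frequency of heads in $f$ flips is within $\Delta$ of the bias with probability at least $1-\chi$.

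In the *test on coin $j$*, the agent says "high" or "low", and the program flips coin $j$ a total of $f$ times. The score is 1 in two cases, and 0 otherwise:

- the agent said "high" and the frequency is at least $\bar p-2\Delta$;
- the agent said "low" and the frequency is at most $\bar p+2\Delta$.

The test has $O(f^2)$ nodes and the following two properties.

**(T1)** Suppose the agent has an estimate within $\Delta$ of $\theta_j$, and says "high" exactly when this estimate is at least $\bar p$. Then it passes with probability at least $1-\chi$.

**(T2)** Suppose that, given the history, $\theta_j$ is uniform on $\{p^-,p^+\}$. Then the agent passes with probability at most $\frac12+\chi$.

*Proof of Lemma 7.* Making a literal true will give the agent information that it needs for a later guess. A similar device is used for listed environments in [5].

Every language in PSPACE has a public-coin interactive proof with perfect completeness and soundness error $\frac12$ [25]. Let the prover finish by supplying the gate values of the verifier's circuit. This gives, in polynomial time, a CNF formula with $h$ clauses and $q$ variables. The variables are assigned in order, each either by the agent or by a fair coin. On positive instances, the agent can satisfy the formula surely. On negative instances, it succeeds with probability at most $\frac12$.

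Take $\chi=1/(16h(q+1))$, and use one coin per literal. The program assigns the variables in order. After each assignment, it flips $f$ times the coin of the literal that became true, and then forgets both the assignment and the outcomes. At the end, it draws a clause uniformly. The agent picks a literal of that clause and takes the test on its coin.

On a positive instance, the agent satisfies the formula and picks a true literal. It uses the frequency observed earlier as its estimate. By a union bound and (T1), it scores at least $1-(q+1)\chi=1-\frac1{16h}$ for every $\theta$.

On a negative instance, take the uniform prior on $\{p^-,p^+\}^{2q}$. The observed flips are independent of the future fair coins, so the formula is still false with probability at least $\frac12$. The drawn clause is thus false with probability at least $\frac1{2h}$. In that case the tested coin has never been flipped, and by (T2) the agent fails with probability at least $\frac14$. By (1), the value is at most $1-\frac1{8h}$.

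Apply Lemma 1, and put $\lambda=\alpha+\beta(1-\frac3{32h})\le1$ and $K=\lceil32h/\beta\rceil$. The integer $K$ is polynomially bounded, and $|v-\lambda|\ge\beta/(32h)\ge\lambda/K$. We have $v\ge\lambda$ exactly on positive instances. ∎

*Proof of Corollary 1.* By Lemma 4, restricting the environments to $\mathcal E_Q$ changes the minimax regret by at most $4Rk(k+1)|S|/Q$. Compute the optimal payoff of each $\delta_i\in\mathcal E_Q$, and subtract it from the corresponding linear form in Appendix D. This gives membership in EXPTIME.

For hardness, let $\Pi$ be the program in the proof of Theorem 1, and let $g=\eta\gamma/14$. Build a program $\Pi'$ in which the agent chooses between two options:

- play $\Pi$, with each score $y$ replaced by $\frac34+\frac y4$;
- take the test on a fresh coin, with $\chi=g/8$.

The size of $\Pi'$ is polynomial, because $\log(1/g)$ is.

Extend an optimal prior for $\Pi$ by making the fresh coin independent and uniform on $\{p^-,p^+\}$. By (1) and (T2), we get $\mathsf{val}(\Pi')=\frac34+\frac14\mathsf{val}(\Pi)$. By (T1), the optimal score for a known $\theta$ always lies in $[1-\chi,1]$. The minimax regret of $\Pi'$ therefore lies between $1-\chi-\mathsf{val}(\Pi')$ and $1-\mathsf{val}(\Pi')$.

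It is thus at least $\frac18-\frac g8$ if $\mathsf{val}(\Pi)\le\frac12$, and at most $\frac18-\frac g4$ if $\mathsf{val}(\Pi)\ge\frac12+g$. Parts (a) and (b) of Lemma 1 show that passing to the interval MDP multiplies the minimax regret by exactly $\beta$. The gap $\beta g/8$ has polynomially many bits, and EXPTIME is closed under complement. This proves hardness. ∎

## H Proof of Theorem 4

Fix a policy. Define the *weight* of a history $(s_0,a_0,\dots,s_t,a_t)$ as the product of its action probabilities and of the probabilities of its transitions that are not uncertain. In environment $\theta$, the probability of the history is its weight times $\prod_j\theta_j^{c_j}$, where $\bar c$ counts its uncertain transitions.

Let $x(t,s,\bar c,a)$ be the total weight of the histories of length $t$ that end in $(s,a)$ and have counts $\bar c$. Then $x\in X$, and the expected payoff in environment $\theta$ is $P_x(\theta)$.

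Conversely, let $x\in X$. Consider the policy that, at time $t$ in state $s$ with counts $\bar c$, plays $a$ with probability proportional to $x(t,s,\bar c,a)$. If all these numbers vanish, it plays arbitrarily. By induction on $t$, its total weights are given by $x$. Hence $v=\max_X\varphi$.

The polytope $X$ is bounded and has an explicit description of size $\mathcal N^{O(d)}$. The function $\varphi$ is defined on the whole ambient space. It is concave, as a minimum of linear functions, and it is $R$-Lipschitz for the $\ell_1$-norm.

To evaluate $\varphi$ at a rational point to a given precision, use binary search on $y$ in the sentence
$$\exists\theta\in\Theta:\ P_x(\theta)\le y.$$
This sentence has $d$ variables and $O(d)$ polynomials of degree at most $k$. It can be decided in time $\mathcal N^{O(d)}$ times a fixed polynomial in the bit length of its coefficients [24].

By linear programming, we can parametrise the affine hull of $X$, and compute an inner and an outer ball within it. A concave function given by an evaluation oracle can be weakly maximised over such a body in oracle-polynomial time, with the accuracy in binary [13, Section 4.3]. Since $\varphi$ is Lipschitz, this determines $\max_X\varphi$ within $\varepsilon/2$. The total time is $\mathcal N^{O(d)}$. ∎
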